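# A short convergence proof for a primal–dual regularized interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract** Friedlander and Orban showed that their regularized interior-point method for convex quadratic programming, run with fixed regularization parameters, drives the duality measure to zero provided that its auxiliary variables stay bounded. Their proofs bound the inverse of the Newton matrix. We give an elementary proof that avoids this step. One inequality shows that a weighted sum of the squared residual and the complementarity gap never increases, and that the same sum controls the steplength. Boundedness of the auxiliary variables becomes a conclusion, and the duality measure is $O(1/k)$ from any admissible starting point. We also recover their results on limit points, which in general solve a shifted problem, and on decreasing regularization, where we retain their assumption that the steplengths are bounded away from zero.

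**Mathematics Subject Classification** 90C05 · 90C20 · 90C25 · 90C51

## 1 Introduction

Our subject is the convex quadratic program and its dual,

$$\underset{x}{\text{minimize}}\quad c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\ \ x\ge0, \tag{P}$$

$$\underset{x,y,z}{\text{maximize}}\quad b^Ty-\tfrac12x^TQx\quad\text{subject to}\quad -Qx+A^Ty+z=c,\ \ z\ge0. \tag{D}$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$. We assume nothing about the rank of $A$ or the feasibility of either problem.

Friedlander and Orban [6] proposed an interior-point method for this pair that takes one Newton step on each of a sequence of proximal subproblems. Their central convergence theorem [6, Theorems 5.4 and 5.10] concerns fixed regularization parameters $\rho,\delta>0$. It states that the duality measure $\mu_k$ tends to zero if two auxiliary sequences $\{r_k\}$ and $\{s_k\}$ are bounded. The work in the proof is to bound the Newton direction, which is done through the inverse of the Newton matrix.

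The linesearch, however, only needs a bound on the products $\Delta x_i\Delta z_i$. We obtain one by multiplying the Newton equations by the step. The resulting inequality also shows that the squared residual, in a suitable norm, can grow by no more than a fixed multiple of the decrease in $x^Tz$. These two facts give the theorem. In summary:

1. With fixed regularization, $\mu_k=O(1/k)$ and $\{(r_k,s_k)\}$ is bounded (Theorem 5.3). This contains [6, Theorems 5.4 and 5.10] and removes their boundedness hypotheses.
2. The description of limit points in [6, Theorems 5.5 and 5.6, Corollary 5.7] follows, again without those hypotheses (Theorem 5.4 and Corollary 5.5). In general, limit points solve a problem in which $b$ and $c$ are shifted.
3. With decreasing regularization and steplengths bounded away from zero, limit points solve (P)–(D), as in [6, Theorem 5.8] (Theorem 5.6).

The simplification lies in the first item; the other two follow the reasoning of [6] in condensed form. None of our proofs invokes a result from the literature.

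### Notation

We write $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$, and $e$ for the vector of ones. The norm $\|\cdot\|$ is Euclidean. The subscript $k$ counts iterations and is dropped when a single iteration is under discussion. The subscript $i$ selects a component.

## 2 Primal–dual regularization

Collect the variables as $w=(x,r,s,y,z)$, with $r\in\mathbb R^m$ and $s\in\mathbb R^n$, and define

$$u=\begin{bmatrix}x\\y\end{bmatrix},\quad v=\begin{bmatrix}s\\r\end{bmatrix},\quad R=\begin{bmatrix}\rho I&0\\0&\delta I\end{bmatrix},\quad g=\begin{bmatrix}c+Qx-A^Ty-z\\Ax-b\end{bmatrix},\quad \mu=\frac{x^Tz}{n}.$$

A triple $(x,y,z)$ is a primal–dual solution of (P)–(D) when

$$g=0,\qquad x^Tz=0,\qquad (x,z)\ge0. \tag{2.1}$$

We say that $(x,z)$ *determines* a solution if (2.1) holds for some $y$.

Given the estimate $u_k=(x_k,y_k)$, the subproblem of [6] is

$$\underset{x,r}{\text{minimize}}\quad c^Tx+\tfrac12x^TQx+\tfrac12\rho\|x-x_k\|^2+\tfrac12\delta\|r+y_k\|^2\quad\text{subject to}\quad Ax+\delta r=b,\ \ x\ge0.$$

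With $s$ standing for $x-x_k$, its optimality conditions are

$$g+Rv=0,\qquad v=u-u_k,\qquad Xz=0,\qquad (x,z)\ge0. \tag{2.2}$$

We call $p:=g+Rv$ the regularized residual.

## 3 Related approaches

### 3.1 Bounds on the Newton direction

Two proofs that $\mu_k\to0$ appear in [6]. The first locates the eigenvalues of the quasi-definite Newton matrix, and assumes that $\{(r_k,s_k,z_k)\}$ is bounded. The second drops $z_k$ from that assumption by appealing to a theorem of Armand and Benoist [1] on the inverse of the unreduced Jacobian. Both finish with a contradiction argument modeled on Kojima et al. [8].

Cornelis and Vanroose [3] also combine these last two tools, to analyze an inexact variant for linear programs that stops if $(x_k,z_k)$ becomes too large. Dehghani et al. [5] carry the regularization over to semidefinite programming.

### 3.2 Proximal-point variants

Stronger guarantees are available for modified algorithms. Pougkakiotis and Gondzio [10] tie the regularization parameters to $\mu_k$, may take several steps per subproblem, and obtain polynomial complexity. Cipolla and Gondzio [2], who draw attention to the boundedness hypothesis in [6], solve each subproblem to a prescribed accuracy and apply the theory of the inexact proximal-point method. Cummins et al. [4] build the regularization into the central path of a homogeneous embedding. In contrast, we leave the algorithm of [6] as it is.

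### 3.3 Sources of the argument

The ingredients of our proof are classical. Estimating $\Delta x_i\Delta z_i$ through $4\xi\eta\le(\xi+\eta)^2$ is standard in path-following analysis; see Mizuno et al. [9] and Wright [12, Ch. 5]. Multiplying a saddle-point system by its solution is the usual energy estimate, which Greif et al. [7] apply to the spectra of interior-point matrices. Lemma 5.2 is the steplength argument of [8], rearranged as a convex combination.

The potential function is suggested by the exact proximal-point method, whose residuals do not increase because the proximal map is nonexpansive [11]. To our knowledge, what is new here is the observation that a single damped Newton step preserves this property, up to an error that the sufficient-decrease test pays for.

## 4 The interior-point method

This section restates the method of [6] in the notation of Sect. 2.

### 4.1 Newton system

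Replace $Xz=0$ in (2.2) by $Xz=\sigma\mu_ke$, and linearize at the current iterate, where $u=u_k$. The step $\Delta w$ satisfies

$$\begin{bmatrix}Q\Delta x-A^T\Delta y-\Delta z\\A\Delta x\end{bmatrix}=-g-R\Delta u, \tag{4.1a}$$

$$Z\Delta x+X\Delta z=\sigma\mu e-Xz, \tag{4.1b}$$

$$\Delta v=\Delta u-v. \tag{4.1c}$$

For $(x,z)>0$, eliminating $\Delta z$ leaves a system in $\Delta u$ whose matrix has the positive definite symmetric part $\operatorname{diag}(Q+X^{-1}Z+\rho I,\ \delta I)$. The step therefore exists and is unique. Algorithms 5.1 and 5.3 of [6] compute this same step from different forms of (4.1), so we need not distinguish between them.

At the point $w(\alpha)=w+\alpha\Delta w$, with $R$ held fixed, (4.1) gives

$$g(\alpha)=(1-\alpha)g-\alpha R\Delta u,\qquad v(\alpha)=(1-\alpha)v+\alpha\Delta u,\qquad p(\alpha)=(1-\alpha)p, \tag{4.2}$$

$$x_i(\alpha)z_i(\alpha)=(1-\alpha)x_iz_i+\alpha\sigma\mu+\alpha^2\Delta x_i\Delta z_i. \tag{4.3}$$

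### 4.2 Neighborhoods and linesearch

Fix $0<\gamma_C<1<\bar\gamma_C$ and positive constants $\gamma_P,\gamma_D,\gamma_R,\gamma_S$. The neighborhood $\mathcal N_k$ consists of the points with $(x,z)\ge0$ that satisfy (4.4a) and one of (4.4b), (4.4c):

$$\gamma_C\,\mu\le x_iz_i\le\bar\gamma_C\,\mu\quad(i=1,\dots,n), \tag{4.4a}$$

$$\gamma_P\|Ax+\delta_kr-b\|\le x^Tz,\qquad\gamma_D\|c+Qx+\rho_ks-A^Ty-z\|\le x^Tz, \tag{4.4b}$$

$$\gamma_R\|\delta_kr\|\le x^Tz,\qquad\gamma_S\|\rho_ks\|\le x^Tz. \tag{4.4c}$$

The vectors in (4.4b) are the two blocks of $p$. Conditions (4.4c) are [6, (4.6d)–(4.6e)] evaluated, as they are there, with the proximal center at the point being tested.

**Algorithm 4.1** (Friedlander and Orban [6])

- **Step 0.** Take $0<\sigma_{\min}\le\sigma_{\max}<\beta<1$, $\rho_0,\delta_0>0$, $\epsilon\ge0$, and $w_0\in\mathcal N_0$ with $(x_0,z_0)>0$. Set $k=0$.
- **Step 1.** Stop if $x_k^Tz_k\le\epsilon$.
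- **Step 2.** Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and solve (4.1) at $w_k$ with $R=R_k$.
- **Step 3.** Pick $\rho_{k+1}\in(0,\rho_k]$ and $\delta_{k+1}\in(0,\delta_k]$. Let $\alpha_k$ be the largest $\alpha\in(0,1]$ for which

$$w_k(\alpha)\in\mathcal N_{k+1}\qquad\text{and}\qquad\mu_k(\alpha)\le\bigl(1-\alpha(1-\beta)\bigr)\mu_k. \tag{4.5}$$

- **Step 4.** Set $w_{k+1}=w_k(\alpha_k)$, increase $k$, and return to Step 1.

Whenever Step 2 is reached we have $\mu_k>0$, so (4.4a) ensures $(x_k,z_k)>0$. The algorithm has two variations.

- *Fixed regularization:* $R_k=R$ for all $k$, and the neighborhood $\mathcal N$ is defined by (4.4a) and (4.4b).
- *Decreasing regularization:* $\rho_{k+1}\ge\kappa\rho_k$ and $\delta_{k+1}\ge\kappa\delta_k$ for some constant $\kappa\in(0,1)$, and $\mathcal N_k$ is defined by (4.4a) and (4.4c).

## 5 Convergence analysis

### 5.1 Preliminaries

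We measure residuals in the norm $\|g\|_*=(g^TR^{-1}g)^{1/2}$. The following inequality is the only estimate of the Newton step that we need.

**Lemma 5.1** *Suppose that $(x,z)>0$ satisfies (4.4a) and that $\sigma\in[0,1]$. Then the solution of (4.1) satisfies*

$$\|R\Delta u\|_*^2+2\sum_{i=1}^n|\Delta x_i\Delta z_i|\ \le\ \|g\|_*^2+\frac{2}{\gamma_C}\,x^Tz. \tag{5.1}$$

*Proof* Multiply (4.1a) by $\Delta u^T$. The terms in $A$ cancel, leaving

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x+\|R\Delta u\|_*^2+g^T\Delta u.$$

Because $Q$ is positive semidefinite and $2g^T\Delta u\ge-\|g\|_*^2-\|R\Delta u\|_*^2$, it follows that

$$\|R\Delta u\|_*^2\le\|g\|_*^2+2\Delta x^T\Delta z. \tag{5.2}$$

Any real numbers $\xi,\eta$ satisfy $2\xi\eta+2|\xi\eta|\le(\xi+\eta)^2$. Take $\xi=z_i\Delta x_i$ and $\eta=x_i\Delta z_i$, and divide by $x_iz_i$. By (4.1b) and (4.4a),

$$2\Delta x_i\Delta z_i+2|\Delta x_i\Delta z_i|\le\frac{(\sigma\mu-x_iz_i)^2}{x_iz_i}\le\frac{\mu^2}{x_iz_i}+x_iz_i\le\frac{\mu+x_iz_i}{\gamma_C}.$$

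Summing over $i$ and adding (5.2) gives (5.1). □

### 5.2 Fixed regularization

Define the constants

$$\gamma:=\max\{\gamma_C,\,1/\bar\gamma_C\},\qquad\theta:=\min\{\tfrac12(1-\gamma)\sigma_{\min},\ \beta-\sigma_{\max}\}.$$

Both lie in $(0,1)$, and every $\sigma\in[\sigma_{\min},\sigma_{\max}]$ satisfies

$$0<\gamma(\sigma+\theta)\le\sigma-\theta\qquad\text{and}\qquad\sigma+\theta\le\beta. \tag{5.3}$$

A steplength is acceptable as soon as the second-order term in (4.3) is small.

**Lemma 5.2** *With fixed regularization, let $w\in\mathcal N$ and $\mu>0$. If $\alpha\in(0,1]$ and $\alpha|\Delta x_i\Delta z_i|\le\theta\mu$ for all $i$, then $\alpha$ satisfies (4.5).*

*Proof* Put $t_i=\sigma+\alpha\Delta x_i\Delta z_i/\mu\in[\sigma-\theta,\sigma+\theta]$, and let $\bar t$ be the mean of the $t_i$. Then (4.3) becomes

$$x_i(\alpha)z_i(\alpha)=(1-\alpha)x_iz_i+\alpha\mu t_i,\qquad\text{so that}\qquad\mu(\alpha)=(1-\alpha)\mu+\alpha\mu\bar t.$$

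By (5.3), we have $\gamma_C\bar t\le t_i\le\bar\gamma_C\bar t$ and $0<\bar t\le\beta$. The bounds on $t_i$ show that (4.4a) is preserved. The bound $\bar t\le\beta$ is the decrease condition in (4.5). The bound $\bar t>0$ gives $\mu(\alpha)\ge(1-\alpha)\mu$, and since $p(\alpha)=(1-\alpha)p$, condition (4.4b) is preserved.

Finally, the same formula shows that each product $x_i(\cdot)z_i(\cdot)$ is positive on all of $[0,\alpha]$. Hence no component of $x$ or $z$ changes sign. □

The values of $\alpha\in[0,1]$ that satisfy (4.5) form a closed set, which by Lemma 5.2 contains positive numbers. Step 3 is therefore well defined.

We now introduce the potential and the rate constant

$$\Phi_k:=\|g_k\|_*^2+\frac{2\,x_k^Tz_k}{\gamma_C(1-\beta)},\qquad\tau:=\frac{\theta(1-\beta)}{\Phi_0}.$$

**Theorem 5.3** *For Algorithm 4.1 with fixed regularization, $\Phi_k$ is nonincreasing, and every iterate satisfies*

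$$\mu_k\le\frac{\mu_0}{1+k\tau\mu_0}\qquad\text{and}\qquad\|Rv_k\|_*\le\|p_0\|_*+\Phi_0^{1/2}. \tag{5.4}$$

*In particular, if the algorithm generates an infinite sequence, then $\mu_k\to0$ and $\{(r_k,s_k)\}$ is bounded.*

*Proof* Using in turn (4.2) with the convexity of $\|\cdot\|_*^2$, Lemma 5.1, and the decrease condition in (4.5), we find

$$\begin{aligned}\|g_{k+1}\|_*^2&\le(1-\alpha_k)\|g_k\|_*^2+\alpha_k\|R\Delta u_k\|_*^2\\&\le\|g_k\|_*^2+\frac{2}{\gamma_C}\,\alpha_k\,x_k^Tz_k\\&\le\|g_k\|_*^2+\frac{2\,(x_k^Tz_k-x_{k+1}^Tz_{k+1})}{\gamma_C(1-\beta)}.\end{aligned}$$

That is, $\Phi_{k+1}\le\Phi_k$.

The right-hand side of (5.1) is at most $\Phi_k$, so $|\Delta x_i\Delta z_i|\le\Phi_0$ at every iteration. Also, $\theta\mu_k/\Phi_0<1$ because $\mu_k\le\Phi_k\le\Phi_0$. Lemma 5.2 then gives $\alpha_k\ge\theta\mu_k/\Phi_0$, and (4.5) yields

$$\mu_{k+1}\le(1-\tau\mu_k)\mu_k\le\frac{\mu_k}{1+\tau\mu_k}.$$

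The last expression is increasing in $\mu_k$, so the first bound in (5.4) follows by induction. The second holds because $Rv_k=p_k-g_k$, where $\|g_k\|_*^2\le\Phi_0$ and, by (4.2), $\|p_k\|_*\le\|p_0\|_*$. □

This completes the proof of the main theorem. For $\epsilon>0$, it also shows that the algorithm stops within $\lceil n/(\tau\epsilon)\rceil$ iterations. We turn to its consequences for limit points.

**Theorem 5.4** *Suppose that Algorithm 4.1 with fixed regularization generates an infinite sequence, and let $\mathcal K\subseteq\mathbb N$ be infinite.*

1. *If $(x_k,r_k)\to(\bar x,r_*)$ along $\mathcal K$, then $A\bar x=b-\delta r_*$ and $\bar x\ge0$.*
2. *If $(x_k,s_k,z_k)\to(\bar x,s_*,\bar z)$ along $\mathcal K$, then $\bar z\ge0$ and $-Q\bar x+A^T\bar y+\bar z=c+\rho s_*$ for some $\bar y$.*
3. *If both limits exist, then $(\bar x,\bar z)$ determines a solution of (P)–(D) with $b$ and $c$ replaced by $b-\delta r_*$ and $c+\rho s_*$.*

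*Thus $r_*=0$ gives a feasible point of (P), $s_*=0$ gives a feasible point of (D), and the two together give a solution of the original pair.*

*Proof* Theorem 5.3 and (4.4b) imply that $p_k\to0$. The second block of $p_k$ gives part 1. The first block shows that $A^Ty_k\to c+\rho s_*+Q\bar x-\bar z$ along $\mathcal K$. This limit equals $A^T\bar y$ for some $\bar y$ because the range of $A^T$ is closed, which gives part 2. Since $\bar x^T\bar z=\lim n\mu_k=0$, part 3 follows from (2.1) for the shifted data. □

**Corollary 5.5** *In the setting of Theorem 5.4, suppose that $\alpha_k\ge\alpha_*>0$ for all large $k$, and that $\{(x_k,y_k,z_k)\}$ has exactly one limit point. Then that point is a primal–dual solution of (P)–(D).*

*Proof* Lemma 5.1 and Theorem 5.3 bound $g_k$ and $\Delta u_k$, and then (4.1a) bounds $\Delta z_k$. Let $(x_k,y_k,z_k)$ converge to the limit point along $\mathcal K$. The successors $(x_{k+1},y_{k+1},z_{k+1})$, $k\in\mathcal K$, are bounded, so they converge to the same point. Because $\alpha_k\ge\alpha_*$, we obtain $(\Delta u_k,\Delta z_k)\to0$ along $\mathcal K$, and (4.1a) gives $g_k\to0$ along $\mathcal K$. Together with $\mu_k\to0$, this is (2.1). □

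### 5.3 Decreasing regularization

Here the identities (4.2) suffice. The first half of the proof below is the argument of [6, Theorem 5.8], applied to both residuals at once. The second half establishes the boundedness of $\{(r_k,s_k)\}$, which is asserted in that theorem but not addressed in its proof.

**Theorem 5.6** *Suppose that Algorithm 4.1 with decreasing regularization generates an infinite sequence, and that $\alpha_k\ge\alpha_*>0$ for all large $k$. Then $\mu_k\to0$, $g_k\to0$, and every limit point of $\{(x_k,z_k)\}$ determines a solution of (P)–(D). If $\{(x_k,z_k)\}$ is bounded, then so is $\{w_k\}$.*

*Proof* By (4.5), $\mu_k\to0$. By (4.4c), $R_kv_k\to0$, and hence $\|R_kv_{k+1}\|\le\|R_{k+1}v_{k+1}\|/\kappa\to0$. The last identity in (4.2) reads

$$g_{k+1}+R_kv_{k+1}=(1-\alpha_k)(g_k+R_kv_k).$$

Therefore $\|g_{k+1}\|\le(1-\alpha_*)\|g_k\|+o(1)$, which forces $g_k\to0$. If $(x_k,z_k)\to(\bar x,\bar z)$ along a subsequence, then $A^Ty_k$ converges along it to some $A^T\bar y$, and $(\bar x,\bar y,\bar z)$ satisfies (2.1).

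Now let $\{(x_k,z_k)\}$ be bounded. Then $\{A^Ty_k\}$ is bounded, because $g_k\to0$. Since $Ax_k\to b$, the vector $b$ lies in the range of $A$, and by (4.1a) so does $\delta_k\Delta y_k=b-A(x_k+\Delta x_k)$. Thus $y_k-y_0$ stays in the range of $A$, on which $A^T$ is injective, and $\{y_k\}$ is bounded. It follows that $\Delta u_k=(u_{k+1}-u_k)/\alpha_k$ is bounded. By (4.2), $v_{k+1}$ is a convex combination of $v_k$ and $\Delta u_k$, so $\{v_k\}$ is bounded as well. □

## 6 Looking ahead

The proof of Theorem 5.3 uses only one property of the problem data: $g$ has the form $Mu+q-(z,0)$ with $d^TMd\ge0$ for all $d$. The theorem therefore holds, with the same proof, for monotone mixed linear complementarity problems. An extension of this kind was anticipated in [6, Sect. 8].

The theorem has limits. It does not say that $\{(x_k,y_k,z_k)\}$ is bounded or that $g_k\to0$, and the latter is impossible when, for instance, $b$ is outside the range of $A$. The bound (5.4) is sublinear, and its constant deteriorates as $\rho$ and $\delta$ tend to zero unless $g_0=0$. The norm $\|\cdot\|_*$ also changes with $R$, so our potential argument does not apply to decreasing regularization. We leave open whether a similar argument can remove the steplength assumption from Theorem 5.6.
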